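# Linear Relaxations Implying the Shell, Fork and Curtain Inequalities for the Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a linear relaxation of the asymmetric traveling salesman (ATS) polytope on $n$ nodes must be, auxiliary variables being allowed, if it is to imply a whole class of lifted cycle inequalities. Balas and Fischetti introduced three such classes: the shell and fork inequalities, of Chvátal rank 1, and the curtain inequalities, of unbounded rank. We show that size orders these classes in the opposite way. (i) An explicit relaxation of size $n^{O(\log n)}$ implies all curtain inequalities, and one of polynomial size implies a related class of facets of unbounded rank. (ii) Every relaxation implying the shell inequalities has size $2^{\Omega(n/\log^{12}n)}$, which is optimal up to the logarithmic factor in the exponent. (iii) Every relaxation implying the fork inequalities has size $2^{\Omega(n^{1/29})}$. The lower bounds need no symmetry or complexity assumption.

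## 1 Introduction

An exponentially large class of inequalities can sometimes be enforced by a small linear program with auxiliary variables. The flow formulation of the subtour elimination inequalities is the classical example. Gouveia and Pires [11] gave compact formulations of the ATS problem that also imply certain strengthened cycle inequalities, and it is natural to ask how far this can be pushed among the lifted cycle inequalities of Grötschel and Padberg [12].

Balas and Fischetti [3] identified three large classes of these facets. The *shell* and *fork* inequalities have Chvátal rank 1. The *curtain* inequalities have unbounded rank, and so appear to be the hardest to capture. In this paper we show that the reverse is true:

- (i) A relaxation of size $n^{O(\log n)}$ implies all curtain inequalities. A relaxation of polynomial size implies a related class of lifted cycle facets of unbounded Chvátal rank (Theorems 2.1 and 2.2).
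- (ii) Implying the shell inequalities requires size $2^{\Omega(n/\log^{12}n)}$ (Theorem 5.3).
- (iii) Implying the fork inequalities requires size $2^{\Omega(n^{1/29})}$ (Theorem 5.3).

The dynamic program of [13] gives an exact formulation of the ATS polytope of size $O(n^22^n)$. Thus (ii) says that a single class of rank 1 facets with coefficients 0, 1, 2 costs nearly as much as the entire polytope.

Exponential lower bounds for exact formulations of traveling salesman polytopes are due to Fiorini et al. [8] and Rothvoss [17]. Avis and Tiwary [2] obtained one for the polytope defined by the comb inequalities. These results rest on other inequalities than ours. To our knowledge, the question has not been raised for the three classes of [3].

Our lower bounds use the rank measure of Razborov [16]. De Rezende et al. [5] applied it to pebbling formulas composed with equality, and our test matrix and Lemma 5.1 are adapted from their work. Their argument bounds rectangles on which one fixed clause is violated. A linear program only supplies rectangles on which a slack is positive. The new steps are a bound for such rectangles (Lemma 5.2) and the realization of pebbling formulas by shell and fork inequalities (Theorem 3.2).

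Let $G=(N,A)$ be the complete digraph on $n$ nodes, and $P$ the convex hull of its tours. We write $x(F)$ for $\sum_{e\in F}x_e$, and $\gamma(S)$ for the set of arcs with both ends in $S$. A set $Q_2$ of chords of a directed cycle $C$ is *2-liftable* if $x(C)+2x(Q_2)\le|C|-1$ holds for every union of node disjoint paths in $C\cup Q_2$. This is the case if and only if $C\cup Q_2$ has no crossing chords and no noose [3, Theorem 2.1]. A lifted cycle inequality with $|C|\le n-3$ defines a facet of $P$ [3, Theorem 1.1]. Theorem numbers in [3] refer to the 1997 report.

A *relaxation of size* $\nu$ is a system of linear equations and $\nu$ linear inequalities in variables $(x,y)$ such that every tour $x$ extends to a solution. It *implies* a class of inequalities in $x$ if every solution satisfies them. We use the following consequence of Farkas' lemma.

**Theorem 1.1** (Yannakakis [19]) *If a relaxation of size $\nu$ implies a class of inequalities, then the matrix of their slacks at the tours is a sum of at most $\nu+1$ nonnegative matrices of rank one.*

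Section 2 constructs the small relaxations. Section 3 encodes an acyclic digraph in the slacks of shell and fork inequalities. Section 4 chooses the digraph and the alphabet of the encoding, and Section 5 proves the lower bounds.

## 2 Small Relaxations for the Curtain Inequalities

Let $C$ visit $i_1,\dots,i_k$, where $k\le n-1$, and let $S$ be the set of its nodes of odd index. Let $Q_2\subseteq\gamma(S)$ be a 2-liftable chord set. If $k$ is odd, assume that no chord of $Q_2$ leaves $i_k$. If $k\equiv1 \pmod 4$, assume also that none enters $i_1$.

Give coefficient 1 to the arcs of $C$ and coefficient 2 to those of $Q_2$. Give coefficient 1 to the other chords in $\gamma(S)$, except for those leaving $i_k$ when $k\equiv3\pmod 4$. All remaining arcs get coefficient 0. We say that the resulting inequality $\alpha x\le k-1$ is of *curtain type*. This covers the curtain inequalities for all four residues of $k$, as well as the wider class of [3, Theorem 5.5].

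Define $S^+$, $S^-$ and $K$ as follows.

- For even $k$: $S^+=S^-=S$ and $K=C\cup Q_2$.
- For $k\equiv3$: $S^+=S\setminus\{i_k\}$, $S^-=S$ and $K=C\cup Q_2$.
- For $k\equiv1$: $S^+=S$, $S^-=S\setminus\{i_1\}$, and $K$ is $C\cup Q_2$ together with all arcs from $S$ to $i_1$.

Let $F$ be the set of arcs outside $K$ with tail in $S^+$ or head in $S^-$. With brackets denoting indicators, every arc satisfies
$$\alpha_{ij}+[(i,j)\in F]=[i\in S^+]+[j\in S^-].$$
Since $|S^+|+|S^-|=k$, the inequality is equivalent under the degree equations to
$$x(F)\ge1. \tag{1}$$

Our relaxations are in the style of Sherali and Adams [18]. A tour gives each node a *label*, consisting of its successor, its predecessor and its position in $\mathbb Z_n$, counted from a fixed node. A *view* is the restriction of the labeling of some tour to a set of nodes. The relaxation $\Pi_t$ has a variable $y_\omega\ge0$ for each view $\omega$ on at most $t$ nodes. Its constraints are the degree equations and the following:

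- $y_\emptyset=1$;
- for each view $\omega$ on fewer than $t$ nodes and each further node $i$, $y_\omega$ is the sum of the variables of the views extending $\omega$ to $i$;
- $x_{ij}$ is the sum of the variables of the views on $\{i\}$ with successor $j$.

Clearly $\Pi_t$ is a relaxation of size $n^{O(t)}$. The next proof combines the familiar use of treewidth in such hierarchies [4] with a search for a violated constraint, as in [9].

**Theorem 2.1** *For $t=4\lfloor\log_2n\rfloor+6$, the relaxation $\Pi_t$ implies every inequality of curtain type.*

**Proof.** Call an arbitrary assignment of labels to a set $W$ of nodes of $C$ *regular* if:

(a) every node of $W\cap S^+$ is joined to its successor, and every node of $W\cap S^-$ from its predecessor, by an arc of $K$;

(b) for each $(i,j)\in K\cap\gamma(W)$, $j$ is the successor of $i$ if and only if $i$ is the predecessor of $j$, and in that case the position of $j$ is that of $i$ plus 1.

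No labeling of all the nodes of $C$ is regular. Otherwise the arcs of $K$ that it selects would form disjoint paths, since the positions exclude cycles shorter than $n$. These paths would leave every node of $S^+$ and enter every node of $S^-$, and so have $\alpha$-weight $k$. They would lie in $C\cup Q_2$, because for $k\equiv1$ they must use $(i_k,i_1)$, the only arc of $K$ leaving $i_k$. This contradicts 2-liftability.

Since $C\cup Q_2$ is outerplanar, $K$ has treewidth at most 3. Hence any node set $U$ contains at most four nodes whose removal leaves $K$-components of size at most $|U|/2$.

We now query the labels of an unknown tour. We keep the queried set $W$ and a set $U$ of unqueried nodes, whose $K$-neighbors lie in $U\cup W$, such that the labels found have no regular extension to $W\cup U$. Initially $U$ consists of all nodes of $C$. In each round we query a separator of $U$ as above, and stop if the labeling of the enlarged $W$ is not regular. Otherwise some component of the rest of $U$ admits no regular extension, since extensions to different components can be combined. We take this component as the new $U$.

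We stop after at most $\lfloor\log_2n\rfloor+1$ rounds. A tour satisfies (b), so we have found one of its arcs in $F$. Query the tail of that arc too. This yields a decision tree whose leaves are views $\omega$ on fewer than $t$ nodes, each exhibiting an arc $e(\omega)\in F$.

Summing the constraints of $\Pi_t$ down the tree gives $\sum_\omega y_\omega=1$. It also gives $y_\pi=\sum_\omega y_{\omega\cup\pi}$ for each one-node view $\pi$, where unions that are not views are omitted. Therefore $x_e\ge\sum\{y_\omega:e(\omega)=e\}$ for every $e\in F$, and (1) follows. □

For a particular choice of $Q_2$, polynomial size suffices. Let $C$ visit $u_1,w_1,\dots,u_p,w_p$, where $p\ge4$ and $2p\le n-3$, and put $u_{p+1}=u_1$. Take
$$Q_2=\{(u_i,u_{i+1}):1\le i\le p\}\cup\{(u_1,u_j):3\le j\le p\}.$$
This set has $|C|-2$ chords, with no crossing and no noose. We call the corresponding inequalities of curtain type *fan inequalities*. They define facets of $P$ and have unbounded Chvátal rank, by [3, Proposition 3.1, Theorem 5.5 and the proof of Theorem 5.1].

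**Theorem 2.2** *The relaxation $\Pi_4$ implies every fan inequality.*

**Proof.** Fix a node $h$ outside $C$ and a view $\pi$ on $\{u_1,h\}$. Call an arc of a tour *early* if it lies on the path from $u_1$ to $h$, and *late* otherwise. Let $\phi_1=1$ and $\phi_{p+1}=0$, and for $2\le i\le p$ let $\phi_i$ indicate that $u_i$ lies on that path. If the successor of $u_1$ in $\pi$ is some $u_j$, use this index $j$; otherwise put $j=1$. In both cases $\phi_j=1$.

For $j\le i\le p$, every tour extending $\pi$ satisfies
$$\phi_i-\phi_{i+1}\le[\text{an early arc of }F\text{ leaves }u_i]+[\text{a late arc of }F\text{ enters }u_{i+1}].$$
Indeed, if the left side is 1, then the arc leaving $u_i$ is early and the arc entering $u_{i+1}$ is late. If both were in $K$, they would coincide or meet at $w_i$, which is impossible.

This inequality involves the labels of at most four nodes. Weight it by the variables of the views extending $\pi$, and sum over $i$. The left side gives $y_\pi$. On the right, early arcs are counted only at their tails and late arcs only at their heads. Summing over $\pi$ therefore gives $1\le x(F)$. □

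## 3 The Slacks of Shell and Fork Inequalities

We need only shells on even cycles and forks with two equal sides. Both are valid by [3, Theorems 4.3 and 4.4]. Arcs not listed below have coefficient 0.

The *shell inequality* of the cycle $r,w,e_1,f_1,\dots,e_\ell,f_\ell$ has right-hand side $2\ell+1$. Its coefficients are:

- 2 on the arcs $(r,e_j)$ and $(f_j,e_j)$;
- 1 on the cycle, on the arcs $(r,f_j)$, and on the arcs $(e_i,e_j)$ and $(f_i,e_j)$ with $i>j$.

An arc is *bad* if it enters some $e_j$ and has coefficient 0. Suppose a tour contains $(f_\ell,r)$ and $(r,w)$, and visits each pair $e_j,f_j$ consecutively, in either order. Then the arcs entering $r$ and $w$ contribute 2. Those entering $e_j$ and $f_j$ contribute 2, or 1 if the arc entering $e_j$ is bad. Hence
$$\text{slack}=(\text{number of bad arcs in the tour})-1. \tag{2}$$

The *fork inequality* of the cycle $w,b_1,\dots,b_\ell,a_\ell,\dots,a_1$ has right-hand side $2\ell$. Its coefficients are:

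- 2 on the arcs $(a_i,b_i)$ and $(a_i,b_{i+1})$;
- 1 on the cycle, on the other arcs $(a_i,b_j)$, and on the arcs $(a_i,a_j)$ and $(b_j,b_i)$ with $i<j$.

An arc is *bad* if its coefficient is less than [its tail is an $a$-node] + [its head is a $b$-node]. The deficit is then 1. By the degree equations, (2) holds for every tour containing $(b_\ell,a_\ell)$.

We assemble these cycles from *tokens*, which are disjoint node sets of a fixed size. For shells, the nodes of a token come in fixed pairs, and a *form* of the token is an *up-path* through all its nodes that visits each pair consecutively. For forks, a form is a partition of the token into an up-path and a *down-path* of equal length.

A *stack* is a vertical sequence of tokens, each in some form. Its cycle starts at $w$ and follows the up-paths from bottom to top. It returns to $w$ through $r$ (shell), or along the down-paths from top to bottom (fork). A stack thus defines a shell or fork inequality.

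Form $i$ *masks* form $j$ if the following holds whenever the token occurs in a stack in form $j$. No arc on the paths of form $i$ is bad, and each of these paths starts at an $f$-node (shell), or starts at an $a$-node and ends at a $b$-node (fork). A token of the stack that a tour traverses in such a form is *masked*. The lists of coefficients give the following fact.

(∗) *An arc of the tour that enters or leaves a path of a masked token is not bad if its other end lies in another masked token, in a lower token of the stack, or in no token of the stack.*

**Lemma 3.1** *For shells there is a token with forms $0,\dots,6$ in which every form masks every other. For forks there is a token with forms $0,\dots,6$ in which $i$ masks $j$ whenever $i<j$, and all down-paths start at the same node.*

**Proof.** *Shells.* The two orders of a single pair mask each other. Given a token with $g\ge2$ mutually masking forms, we construct one with $g+1$. Take six copies of the token, numbered $1,\dots,6$. Single out two forms, written plain and barred, and replace them by the three concatenations
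$$\bar1\,6\,3\,4\,5\,\bar2,\qquad \bar3\,6\,1\,2\,5\,\bar4,\qquad \bar5\,1\,2\,3\,4\,\bar6 .$$
For each of the other $g-2$ forms, concatenate the six copies, all in that form.

Compare two of these words, the first giving the path and the second the stack. A copy whose forms differ is masked, so no bad arc lies in it or enters it. This applies to the first copy of the path. Copies with equal forms occur only when both words are displayed ones. They are $6,5$ for the first and second words, $3,4$ for the first and third, and $1,2$ for the second and third. By inspection, each such copy is immediately preceded in the path either by a copy that is higher in the stack, or by the same copy in the same form as in the stack. In neither case is the entering arc bad.

*Forks.* Take the nodes $0,\dots,127$. For form $j$, cut them into consecutive intervals $J_0,J_1,\dots$ of length $2^{6-j}$, each traversed in increasing order. The down-path is $J_0,J_2,J_4,\dots$ and the up-path is $\dots,J_5,J_3,J_1$.

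In a stack, the last node of $J_{2t}$ and the first node of $J_{2t+1}$ are $a_l$ and $b_l$ for the same $l$. So the path $J_{2t}J_{2t+1}$ has no bad arc, and runs from an $a$-node to a $b$-node. For $i<j$, the paths of form $i$ are concatenations of such paths, and an arc from a $b$-node to an $a$-node is never bad. All down-paths start at node 0. □

Now let $H$ be a digraph on $V=\{1,\dots,m\}$ with a *target* vertex $z$, in which each vertex has at most four parents (in-neighbors), all smaller than itself. Let $\Omega$ be an alphabet of size $q$ with an irreflexive relation $\prec$. For forks, we require that $c\prec c'$ and $c'\prec c$ never both hold. On bits, only $0\prec1$.

Put $\Lambda=\Omega\times\{0,1\}$, and write elements of $\Lambda^V$ as $\xi=(\sigma,s)$ and $\eta=(\tau,t)$. For a pair $(\xi,\eta)$, a vertex $v$ is *exposed* if $\xi_v\ne\eta_v$ while $\sigma_u=\tau_u$ for all parents $u$ of $v$. The pair is *admissible* if:

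- $\sigma_v=\tau_v$ or $\sigma_v\prec\tau_v$ for every $v$;
- $\sigma_z\ne\tau_z$;
- $s_v\le t_v$ for every exposed $v$.

It is *tight* if it is admissible, exactly one vertex $v$ is exposed, and $(s_v,t_v)=(0,1)$.

**Theorem 3.2** *There is a constant $c_0$ such that the following holds for $n\ge c_0mq^5$, for shells and for forks. There are tours indexed by $\xi\in\Lambda^V$, inequalities with $|C|\le n-3$ indexed by $\eta\in\Lambda^V$, and matrices $B_v$ $(v\in V)$ of rank at most $n^2$, such that the slack matrix $L$ satisfies:*

(a) *on admissible pairs, $L=\sum_vB_v-1$, and $B_v$ vanishes unless $v$ is exposed;*

(b) *on tight pairs, $L=0$.*

**Proof.** *The construction.* Identify $\Omega$ with $\{1,\dots,q\}$. We lay out, from top to bottom, *zones* $1,\dots,m$ and then a *bottom port*. Zone $v$ consists, from top to bottom, of
$$\text{port }(v,0),\ \text{switch shelf},\ \text{port }(v,1),\ \text{shelf }1,\ \text{port }(v,2),\ \dots,\ \text{shelf }q,\ \text{port }(v,q+1).$$
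Shelves $1,\dots,q$ belong to the variable $\sigma_v$. The switch shelf is shelf 0 of the variable $s_v$.

Each port has a *key*, which is a list of variables. The key of port $(v,0)$ lists $\sigma_u$ for the parents $u$ of $v$, in increasing order. For the ports $(v,j)$ with $j\ge1$, append $s_v$ to this list. The key of the bottom port is $\sigma_z$.

Each port owns one token for every assignment $c$ of values to its key. Given $\xi$, this token is placed as follows.

- If $c$ agrees with $\xi$, the token sits at its port, in form 1.
- Otherwise let $y$ be the first variable on which they differ, say the $i$-th of the key. If $c(y)\prec\xi(y)$, the token sits on shelf $c(y)$ of $y$, in form $7-i$.
- In all other cases the token is *unused*, and has form 0.

A shelf has a fixed slot for each token that can sit on it. The slots for the tokens of one port are consecutive, and form a *compartment*. On the switch shelf, the compartment of port $(v,1)$ is on top. We also regard each port as a compartment.

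Call shelf $c$ of $y$ *open* in $\xi$ if $c\prec\xi(y)$. All compartments of an open shelf are occupied, and a shelf that is not open is empty.

The used tokens form a stack, which defines the inequality indexed by $\xi$. To get the tour indexed by $\xi$, take the cycle of this stack and replace the arc leaving $w$ by a path through the remaining nodes, traversing the unused tokens in form 0. There are $O(mq^5)$ tokens, so for suitable $c_0$ at least three nodes are left over.

Port $(1,0)$ has an empty key, so all stacks have the same top token. Hence (2) applies to every pair $(\xi,\eta)$.

Call an arc of a tour a *link* if it is not on one of the paths of a token. Let $B_v(\xi,\eta)$ count the links of tour $\xi$ between tokens of its zone $v$ that are bad for $\eta$. This is an inner product of two vectors indexed by $A$, so $B_v$ has rank at most $n^2$.

*The analysis.* Fix an admissible pair. Each token is of one of three kinds:

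- unused in $\eta$;
- *matched*, that is, used in both stacks in the same form, and hence in the same place;
- masked.

For shells this is immediate from Lemma 3.1. For forks we must exclude that a token used in $\eta$ has a larger form in $\xi$. If it did, and sat in $\xi$ on a shelf of $y$, then $\xi$ and $\eta$ would agree on the earlier variables of its key and $\eta(y)\prec\xi(y)$. This contradicts admissibility.

Consequently only links can be bad, and by (∗) a bad link must touch a matched token.

Call a token used in $\xi$ *raised* if $\xi$ and $\eta$ differ on a variable of its key that precedes the variable of its shelf. For a token at a port, any variable of the key counts. Let $y$ be the first such variable. Then $\xi(y)\prec\eta(y)$, so $\eta$ puts the token on a shelf of $y$, and the token is masked.

That shelf lies above the places of the token's neighbors in the stack of $\xi$, with one exception: $y=s_v$, the token is at port $(v,1)$, and the neighbor is at port $(v,0)$. Apart from this exception, (∗) shows that no link at a raised token is bad. In particular this holds at the bottom port, whose token is raised because $\sigma_z\ne\tau_z$.

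In the exceptional case, $v$ is exposed and $(s_v,t_v)=(0,1)$. In $\eta$ the raised token again lies directly below the token at port $(v,0)$. For shells there is only one link between the two. For forks there are two, but the downward one is an arc of the cycle of $\eta$, because all down-paths start at the same node. So at most one of these links is bad.

It remains to consider two neighbors in the stack of $\xi$, neither raised and at least one matched. In each of the following cases they are both matched and are neighbors in $\eta$, so that their links are cycle arcs and are not bad.

*Case 1: they lie in different zones.* Then they sit at adjacent ports, and a token at a port is matched unless it is raised.

*Case 2: they lie in zone $v$, and $\xi_v=\eta_v$.* The same shelves of this zone are open in $\xi$ and $\eta$, so the same compartments are occupied. A compartment holding a token of $\xi$ that is not raised has the same contents in both stacks. The claim follows.

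*Case 3: they lie in zone $v$, and either $\sigma_u\ne\tau_u$ for a parent $u$, or $(s_v,t_v)=(0,1)$.* The tokens at the ports $(v,j)$ with $j\ge1$ are raised. The token at port $(v,0)$ is either raised, or its only neighbor in the zone is at port $(v,1)$. So our two tokens lie on one shelf. This shelf is open in $\eta$, since one of them is matched, and the argument of Case 2 applies to it.

Thus all bad arcs are links within the zones of exposed vertices, which proves (a). For a tight pair there is at most one bad arc. Hence $L\le0$, and validity gives (b). □

## 4 A Digraph and Two Alphabets

In the pebble game on an acyclic digraph, a pebble may be placed on a vertex whose parents all carry pebbles, and may be removed at any time. Paul, Tarjan and Celoni [15] showed that for all large $m$, some acyclic digraph with $m$ vertices and indegrees at most 2 has a vertex that requires $\Omega(m/\log m)$ pebbles.

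We superimpose their digraph on a robustly connected one. The latter follows Erdős, Graham and Szemerédi [7] and Alwen, Blocki and Pietrzak [1]; we include the short proof.

**Lemma 4.1** *For every large integer $h$ there is a digraph $H$ as in Section 3, with $m=\Theta(h2^h)$ vertices, together with an even integer $d=\Theta(m/\log m)$ and an integer $\Delta=\Theta(\log m)$, such that:*

(a) *the target cannot be pebbled with $d$ pebbles;*

(b) *each $S\subseteq V$ has an associated set $\Gamma(S)\subseteq V\setminus S$, which can only shrink as $S$ grows, such that $|V\setminus\Gamma(S)|\le\Delta|S|$ and any two vertices of $\Gamma(S)$ are joined by a directed path avoiding $S$.*

**Proof.** Start with $2^h$ ordered vertices, and call the dyadic intervals of length $2^i$ the *blocks* of level $i$. From each block to the next one of its level, put a bipartite digraph of bounded degree in which any two subsets, each containing at least $1/8$ of its block, are joined by an arc. A union of boundedly many random matchings will do. The indegrees are $O(h)$.

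Given a vertex set $S_0$, call a block *heavy* if more than $1/8$ of it lies in $S_0$. Call a vertex *good* if, at every level, its block and the three blocks on either side are not heavy. The maximal heavy blocks are disjoint and have total size at most $8|S_0|$. Hence at most $56|S_0|$ vertices are not good.

We claim that, by paths avoiding $S_0$, a good vertex reaches at least $3/4$ of each of the three blocks that follow its own at any level. If it reaches $1/8$ of a block, then it reaches $3/4$ of the next, provided the latter is not heavy. This proves the claim at level 0. It also gives the induction step, since the first following block of level $i+1$ consists of two of the three following blocks of level $i$. The same claim holds backwards.

Two good vertices are either consecutive, and then joined by an arc, or at some level their blocks are 2 or 3 apart. In the second case, a block between them contains a vertex that is reached from the first and reaches the second.

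Now replace each vertex $v$ by a directed path with $p=\Theta(h)$ vertices. Each arc $(u,v)$ is redirected from the end of the path of $u$ to its own vertex of the path of $v$, the arc $(v-1,v)$ going to the first vertex. The indegrees are now at most 2.

Given $S$, let $S_0$ consist of the old vertices whose paths meet $S$. Let $\Gamma(S)$ be the union of the paths of those $v$ for which $v$ and $v-1$ (if it exists) are good. Then (b) holds with $\Delta=112p$. Finally, add the arcs of the digraph of [15], numbered in topological order, to obtain (a). □

From now on we fix this $H$, and set
$$D=\lfloor d/(2\Delta)\rfloor=\Theta(m/\log^2m),\qquad \varepsilon=D/(20m).$$
For $F\subseteq V$, call $\mathcal X\subseteq\Omega^F$ *thin* if it is covered by cylinders $\{\sigma:\sigma_I=c\}$ satisfying
$$\sum(8/q)^{|I|}\le 1/2. \tag{3}$$
In particular, every $I$ in (3) is nonempty.

We will use the theorem of Park and Pham [14] in the following form. Suppose a uniformly random subset of a ground set contains, with probability at most $1/2$, a member of a given family of sets of size at most $m$. Then there is a family $\mathcal G$ such that every member contains some $J\in\mathcal G$ and $\sum_{J\in\mathcal G}(c_1/\log m)^{|J|}\le1/2$. Here $c_1>0$ is an absolute constant.

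**Lemma 4.2** *For large $m$ there is an alphabet $(\Omega,\prec)$ for shells with $q=\Theta(\log^2m)$, and one for forks with $q=\Theta(m^{5\ln3})$, such that:*

(a) *some $q\times q$ matrix $\Phi_0$ of rank at most $\varepsilon q$ has unit diagonal, and its other nonzero entries are at positions $c\prec c'$;*

(b) *if $\emptyset\ne F\subseteq V$ and $\mathcal X,\mathcal Y\subseteq\Omega^F$, and no $\sigma\in\mathcal X$, $\tau\in\mathcal Y$ satisfy $\sigma_v\prec\tau_v$ for all $v\in F$, then $\mathcal X$ or $\mathcal Y$ is thin.*

**Proof.** *Shells.* Let $q=\lceil1/\varepsilon\rceil$, let $\prec$ be the relation $\ne$, and let $\Phi_0$ be the all-ones matrix. For (b), regard strings as subsets of $F\times\Omega$. Every member of $\mathcal X$ meets every member of $\mathcal Y$. So a set cannot contain a member of $\mathcal X$ while its complement contains one of $\mathcal Y$. The theorem of Park and Pham therefore applies to one of the two families, and $8/q\le c_1/\log m$.

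*Forks.* Let $g=\lceil5\ln m\rceil$ and $\Omega=\mathbb Z_3^g$. Choose a set $E$ containing one element of each pair $\{y,-y\}$, $y\ne0$, independently at random. By Hoeffding's inequality, some choice makes all nontrivial character sums over $E$ of order $\sqrt{q\log q}=o(2^g)$. Alter fewer than $2^g$ of the choices, so that $E$ contains all nonzero vectors of $\{0,1\}^g$. The character sums then have modulus at most $3\cdot2^g$. Put $c\prec c'$ if $c'-c\in E$.

For (a), let $\Phi_0$ be the $g$-th tensor power of the $3\times3$ identity minus the cyclic shift; compare the tensoring in [6]. It is supported on the positions with $c'-c\in\{0,1\}^g$, and has rank $2^g\le q/m^2$.

For (b) we use a standard spectral argument, as in [10]. Let $X(c,c')$ be 1 if $c\prec c'$, and $-1$ otherwise. This matrix is diagonalized by the characters, so $\|X\|\le6\cdot2^g$. Put $\kappa=12m2^g$, and call a nonempty family *spread* if each cylinder on $I$ contains at most a fraction $\kappa^{-|I|}$ of it.

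Let $\sigma$ and $\tau$ be drawn independently and uniformly from two spread families. Their marginal distributions on $I$ have Euclidean norm at most $\kappa^{-|I|/2}$. Expanding the product, we get
$$\mathbb E\prod_{v\in F}\bigl(1+X(\sigma_v,\tau_v)\bigr)\ge1-\sum_{I\ne\emptyset}(\|X\|/\kappa)^{|I|}\ge2-\Bigl(1+\frac1{2m}\Bigr)^m>0 .$$
So some pair has $\sigma_v\prec\tau_v$ for all $v$. It follows that one of $\mathcal X,\mathcal Y$ has no spread subfamily.

Cover that family greedily, each time by a cylinder containing more than a fraction $\kappa^{-|I|}$ of what remains. All these $I$ are nonempty. The fractions removed sum to at most a harmonic number, so $\sum\kappa^{-|I|}\le1+m\ln q$. The sum in (3) is therefore at most $(8\kappa/q)(1+m\ln q)$. This tends to 0, since $5\ln(3/2)>2$. □

## 5 Lower Bounds for the Shell and Fork Inequalities

Let $\mathcal U$ be the family of subsets of $V$ that can be reached from $\emptyset$ through sets of size at most $d$, where each step adds or deletes a vertex whose parents are all in the current set. By Lemma 4.1(a), no member of $\mathcal U$ contains $z$.

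Define the $\Lambda\times\Lambda$ matrices $\Phi=\Phi_0\otimes\mathrm{Id}_2$ and $\Psi=\mathrm{Id}-\Phi$. A nonzero entry of $\Psi$ has equal bits and letters $c\prec c'$.

A *state* is a pair $\rho=(Z,W)$ of disjoint subsets of $V$. Its *free set* is $F=V\setminus(Z\cup W)$. Define the $\Lambda^F\times\Lambda^F$ matrix
$$M_\rho=\sum_{U\in\mathcal U,\ U\supseteq Z}(-1)^{|U\cap W|}\ \Phi^{\otimes(F\cap U)}\otimes\Psi^{\otimes(F\setminus U)},$$
with each tensor factor acting on its own coordinate. For $v\in F$, substituting $\Phi=\mathrm{Id}-\Psi$ in coordinate $v$ gives
$$M_\rho=\mathrm{Id}\otimes M_{(Z\cup\{v\},W)}+\Psi\otimes M_{(Z,W\cup\{v\})}. \tag{4}$$
The *relative rank* of a $\Lambda^F\times\Lambda^F$ matrix, or of a submatrix of it, is its rank divided by $(2q)^{|F|}$.

Our test matrix is $M=M_{(\emptyset,\emptyset)}$. Its nonzero entries are at admissible pairs with $s=t$, because every term has the factor $\Psi$ in coordinate $z$. On $(\ker\Phi)^{\otimes m}$, only the term $U=\emptyset$ survives, and it acts as the identity. Hence
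$$M\text{ has relative rank at least }(1-\varepsilon)^m\ge e^{-D/10}. \tag{5}$$

Call a vertex *ready* in $\rho$ if it is not in $Z$ but all its parents are.

**Lemma 5.1** *If $|Z\cup W|\le d/2$ and some $v\in W$ is ready, then $M_\rho$ has relative rank at most $2^{-d}$.*

**Proof.** Two members of $\mathcal U$ that contain $Z$ and differ only in $v$ give opposite terms. Since $v$ is ready, every term cancels in this way, except possibly those with $|U|=d$. Each of these has the factor $\Phi$ in at least $d/2$ free coordinates. So the column space lies in a sum of at most $\binom m{d/2}$ subspaces, each of relative dimension at most $\varepsilon^{d/2}$. Finally,
$$\binom m{d/2}\varepsilon^{d/2}\le(2em\varepsilon/d)^{d/2}\le2^{-d}. \qquad\square$$

Call a pair in $\Lambda^F\times\Lambda^F$ *$\rho$-tight* if it becomes tight when completed by $\xi_v=\eta_v$ on $Z$, and by $\sigma_v\prec\tau_v$ and $s_v=t_v$ on $W$. This does not depend on the values chosen. Let $\mu(\rho)$ be the largest relative rank of the restriction of $M_\rho$ to a rectangle $\mathcal X\times\mathcal Y$ that contains no $\rho$-tight pair.

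**Lemma 5.2** $\mu(\emptyset,\emptyset)\le(3/4)^D+(m+1)2^{-d}$.

**Proof.** Consider a state $\rho$ and a set $S\subseteq V$ such that

- (I) $Z\cup W$ is disjoint from $\Gamma(S)$;
- (II) all parents of every vertex of $Z\setminus S$ lie in $Z$.

We prove by induction on $|F|$ that
$$\mu(\rho)\le\theta+(|F|+1)2^{-d},\qquad\text{where }\theta=(3/4)^{D-|S|}.$$
The lemma is the case $Z=W=S=\emptyset$.

The bound is trivial if $|S|\ge D$. It is also trivial if $z\in Z$, since then $M_\rho=0$. So assume neither. By (I), $|Z\cup W|\le\Delta(D-1)\le d/2-1$. The smallest vertex outside $Z$ is ready, and there are three cases.

*Case 1: a ready vertex lies in $W$.* Apply Lemma 5.1. This covers the base case $F=\emptyset$.

*Case 2: a ready vertex $v$ lies in $F\setminus\Gamma(S)$.* The first term of (4) is block diagonal, and none of its blocks, restricted to our rectangle, contains a $(Z\cup\{v\},W)$-tight pair. Lemma 5.1 bounds the second term. Hence $\mu(\rho)\le\mu(Z\cup\{v\},W)+2^{-d}$, and induction applies with the same $S$.

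*Case 3: all ready vertices lie in $\Gamma(S)$.* Then there is only one. For if $u<v$ were both ready, there would be a path from $u$ to $v$ avoiding $S$. The vertex before $v$ on this path lies in $Z$. Going backwards, (II) would put $u$ in $Z$, a contradiction.

Let $v$ be the ready vertex, and let $\mathcal X\times\mathcal Y$ contain no $\rho$-tight pair. Split $\mathcal X$ into $\mathcal X_0,\mathcal X_1$ according to $s_v$, and $\mathcal Y$ into $\mathcal Y_0,\mathcal Y_1$ according to $t_v$. A pair in $\mathcal X_0\times\mathcal Y_1$ with $\sigma_u\prec\tau_u$ for all $u\in F$ would be $\rho$-tight, with $v$ as its only exposed vertex. By Lemma 4.2(b), the projection of $\mathcal X_0$ or of $\mathcal Y_1$ to $\Omega^F$ is thin. We treat the second possibility; the first is the same with rows and columns interchanged.

On $\mathcal X\times\mathcal Y_0$ we argue as in Case 2, but now only $q$ of the $2q$ diagonal blocks occur. Induction with the set $S\cup\{v\}$ bounds the relative rank by
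$$\tfrac12\bigl(\tfrac43\theta+|F|2^{-d}\bigr)+2^{-d}. \tag{6}$$

Next consider the columns of $\mathcal Y_1$ in one cylinder of the cover, with index set $I$. Split them into $2^{|I|}$ classes according to their bits on $I$, so that $\eta_I$ is constant in each class. For a given class, a row vanishes unless each $u\in I$ has $\xi_u=\eta_u$ or $\Psi(\xi_u,\eta_u)\ne0$. Split the other rows into $2^{|I|}$ classes according to the set $I'=\{u\in I:\xi_u=\eta_u\}$.

Put $\rho'=(Z\cup I',\,W\cup(I\setminus I'))$. By (4), the rows of each resulting piece are multiples of rows of $M_{\rho'}$, restricted to the projection of the piece to $F\setminus I$. This projection is a rectangle with no $\rho'$-tight pair. Conditions (I) and (II) hold for $\rho'$ and $S\cup I$.

There are $4^{|I|}$ pieces, and passing from $F\setminus I$ to $F$ divides relative rank by $(2q)^{|I|}$. By induction and (3), the relative rank on $\mathcal X\times\mathcal Y_1$ is therefore at most
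$$\sum(2/q)^{|I|}\bigl((4/3)^{|I|}\theta+|F|2^{-d}\bigr)\le\tfrac16\theta+\tfrac18|F|2^{-d}. \tag{7}$$
Adding (6) and (7) completes the induction. □

**Theorem 5.3** *Every relaxation of the ATS polytope on $n$ nodes that implies the shell inequalities has size $2^{\Omega(n/\log^{12}n)}$. Every relaxation that implies the fork inequalities has size $2^{\Omega(n^{1/29})}$. Both bounds hold even if only the facet defining members with $|C|\le n-3$ are required.*

**Proof.** Take the digraph of Lemma 4.1 and the appropriate alphabet of Lemma 4.2, with $h$ as large as possible subject to $c_0mq^5\le n$. Then $n=\Theta(mq^5)$. Apply Theorem 3.2.

Suppose a relaxation of size $\nu$ implies the inequalities constructed there. By Theorem 1.1, $L=L_0+\dots+L_\nu$, where each $L_i$ is nonnegative of rank at most one. Since $M$ is supported on admissible pairs, Theorem 3.2(a) gives
$$M=\sum_{v\in V}M\circ B_v-\sum_{i=0}^{\nu}M\circ L_i,$$
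where $\circ$ is the entrywise product.

The support of $L_i$ is a rectangle, which contains no tight pair by Theorem 3.2(b). The matrix $M\circ L_i$ arises from the restriction of $M$ to this rectangle by scaling rows and columns. So Lemma 5.2 bounds its relative rank.

Now let $Z$ be the set of parents of $v$. The matrix $M\circ B_v$ is unchanged if we set to zero all entries of $M$ at which $v$ is not exposed. By (4), this turns $M$ into $\mathrm{Id}^{\otimes Z}\otimes\Psi\otimes M_{(Z,\{v\})}$, which has relative rank at most $2^{-d}$ by Lemma 5.1. Rank is submultiplicative under $\circ$, so $M\circ B_v$ has relative rank at most $n^22^{-d}$.

Together with (5), these bounds give
$$e^{-D/10}\le mn^22^{-d}+(\nu+1)\bigl((3/4)^D+(m+1)2^{-d}\bigr).$$
Here $d\ge2D$, $n$ is polynomial in $m$, and $\ln(4/3)>1/10$. Hence $\nu=2^{\Omega(D)}$, where $D=\Theta(m/\log^2m)$.

For shells, $n=\Theta(m\log^{10}m)$, so $D=\Theta(n/\log^{12}n)$. For forks, $n=\Theta(m^{1+25\ln3})$ and $1+25\ln3<28.5$, so $D=\Omega(n^{1/29})$. □

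Theorem 5.3 concerns the size of a single linear program, and says nothing about the complexity of separation. We have not tried to optimize the constants 12 and 29. We do not know whether forks require size $2^{n^{1-o(1)}}$, as shells do, or whether the bound of Theorem 2.1 can be made polynomial.
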